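# From Root-n to Inconsistency: Minimax Bounds for One Coefficient in Fixed-Design Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in fixed-design logistic regression, Fisher information can understate the minimax risk of a single coefficient by a factor of the order of the sample size. Draw an $n\times d$ standard Gaussian design with $d/n\to\kappa<1$ and hold it fixed. Let the parameter range over all vectors whose logits have root mean square at most $B$. With probability tending to one, the Cramér–Rao bound for the first coefficient is $O(1/n)$ throughout this set. Nevertheless, for every $B>0$ there is a ratio $\kappa_+(B)<1$ above which no estimator of that coefficient is uniformly consistent. Moreover, $\kappa_+(B)=O(\log^2B/B)$ as $B\to\infty$, so every positive ratio is affected at some finite signal strength. The lower bounds hold for all designs satisfying explicit geometric conditions, and come from design-dependent priors built on the integer lattice. Conversely, for Gaussian designs the risk is of order $1/n$ when $\kappa$ is below some $\kappa_-(B)>0$.

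## 1 Introduction

In logistic regression one observes $X\in\{0,1\}^n$ with law
$$P_\theta(x)=\prod_{i=1}^n\exp\big(x_i\langle m_i,\theta\rangle-\Phi(\langle m_i,\theta\rangle)\big),\qquad \Phi(t)=\log(1+e^t).$$
The design matrix $M\in\mathbb R^{n\times d}$, with rows $m_i$, is known and fixed. We study the minimax risk of one coefficient,
$$R_B(M)=\inf_T\sup_{\theta\in\Theta_B}\mathbb E_\theta\,(T(X)-\theta_1)^2,\qquad \Theta_B=\{\theta:\|M\theta\|\le B\sqrt n\}.$$
The usual guide to this risk is the Fisher information $\mathcal I(\theta)=\sum_i\Phi''(\langle m_i,\theta\rangle)m_im_i^\top$.

Lee and Courtade [1] obtain minimax bounds for generalized linear models by bounding the Fisher information about one linear functional, with the remaining directions integrated against a Gaussian prior. Their bounds for generalized linear models and for the Gaussian linear model have the same leading term. They apply the resulting prediction bounds to a Gaussian design that is sampled and then fixed.

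This raises the converse question. On such a design, is a linear functional really about as easy to estimate as in the linear model? There, least squares estimates $\theta_1$ with risk $O(1/n)$ whenever $d/n\to\kappa<1$. We show that the answer is no.

### 1.1 Contributions

- We give two deterministic conditions on the design under which $\theta_1$ is essentially unidentified. Every value in an interval produces the same data distribution, up to an exponentially small error, once the other coefficients are suitably randomized (Theorems 2 and 3).
- For Gaussian designs and every $B>0$, it follows that $R_B(M)$ stays bounded away from zero when $\kappa_+(B)<\kappa<1$ (Theorem 4(a)). Neither the Cramér–Rao bound nor any log-concave prior on $\Theta_B$ detects this (Proposition 5).
- As a converse, $R_B(M)\asymp1/n$ for Gaussian designs with $\kappa<\kappa_-(B)$ (Theorem 4(b)). Thus the risk passes from order $1/n$ to order one strictly inside $0<\kappa<1$.

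### 1.2 Related work

Minimax bounds for generalized linear models usually concern prediction error or the whole parameter vector [1, 2, 3]. For a single functional, maximum likelihood generally needs $d^2\ll n$ [4], and a jackknife correction extends this to roughly $d^{3/2}\ll n$ [5].

In the proportional regime, Candès and Sur [6] locate the threshold for existence of the maximum likelihood estimator, and Sur and Candès [7] describe its distribution. Chen, Liu and Mukherjee [8] estimate each coefficient at rate $n^{-1/2}$ for every ratio $\kappa$, when the covariates are Gaussian with known covariance. These results fix $\theta$ before the design is drawn. Theorem 4(a) shows that this order of quantifiers is essential.

The closest impossibility results that we know concern incidental parameters in panel data [9], notably Chamberlain's identification failure for non-logistic binary panels [10]. There the design splits into small blocks and identification is a finite-dimensional moment problem. A dense design has no such decomposition, so the law of all $n$ responses must be matched at once. Robins and Ritov [11] exhibit, in a semiparametric model, a related gap between procedures that use the randomization of the design and procedures that ignore it.

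Our priors combine Le Cam's method of mixtures with the shift invariance of Gaussian lattice sums. That invariance also underlies Leipnik's discrete laws with lognormal moments [12]. The estimator in our converse uses a mean-field (TAP) correction [13]. Its analysis draws on the conditional score of Stefanski and Carroll [14], leave-one-out arguments [15], and Stein's method through covariance identities [16].

**Organization and notation.** Section 2 states the results, Section 3 proves the deterministic lower bounds, and the Appendix treats Gaussian designs. We write $\|\cdot\|$ for the Euclidean or operator norm, and $M=[v\;\;N]$, where $v$ is the first column.

## 2 Main Results and Discussion

**Definition 1.** The coefficient $\theta_1$ is *$(\delta,\epsilon)$-unidentified* on $\Theta_B$ if there is a single distribution $Q$ on $\{0,1\}^n$ with the following property. For every $|t|\le\delta$, some prior $\pi_t$ on $\Theta_B\cap\{\theta_1=t\}$ satisfies
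$$\mathrm{TV}\Big(\int P_\theta\,d\pi_t(\theta),\,Q\Big)\le\epsilon .$$

Since $(T-\delta)^2+(T+\delta)^2\ge2\delta^2$, this property implies
$$R_B(M)\ge\delta^2(1-2\epsilon).\tag{1}$$
It also implies that every level-$\alpha$ test of $\theta_1=0$ has power at most $\alpha+2\epsilon$ at some $\theta\in\Theta_B$ with $\theta_1=\delta$.

Our first theorem allows an arbitrarily weak signal.

**Theorem 2.** *For all $B>0$ and $K\ge1$ there are $c,\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that $\|v\|\le K\sqrt n$ and that $W=\ker N^\top$ satisfies*
$$1\le\dim W\le cn,\qquad \|h\|_1\ge\sqrt n\,\|h\|/K\quad\text{for all }h\in W.$$
*Then $\theta_1$ is $(\delta,e^{-cn})$-unidentified on $\Theta_B$.*

Our second theorem allows an arbitrarily small ratio $d/n$.

**Theorem 3.** *Let $K\ge1$, let $1\le k\le\min\{d,n/5\}$ be an integer, and put $\ell=\log(en/k)$. Suppose that $\|M\|\le K\sqrt n$ and that:*

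- *(A1) $\|N^\top u\|^2\ge dk/K$ for all $u\in\mathbb Z^n$ with $k<\|u\|^2\le9k$.*
- *(A2) $\|M^\top u\|^2\le Kds^2/k$ for all integers $s\ge k$ and all $u\in\mathbb Z^n$ with $\|u\|^2\le s$.*
- *(A3) Some column $g$ of $N$ satisfies $\sum_{i\in S}|g_i|\ge|S|^2/(Kn)$ whenever $|S|\ge k$.*

*If $B\ge400K^4n\ell/k$, then $\theta_1$ is $(\delta,e^{-k\ell})$-unidentified on $\Theta_B$, with*
$$\delta=\frac{B\,k^{3/2}}{72K^5\,n\sqrt d}.$$

Condition (A1) has a statistical meaning. Conditional likelihood removes nuisance parameters by comparing responses whose difference $u$ satisfies $N^\top u=0$. Condition (A1) says that a shell of integer vectors contains no approximate solution of this equation.

### 2.1 Application to Gaussian designs

In the next two statements, $M$ has independent standard Gaussian entries and $d/n\to\kappa\in[0,1)$. The conclusions hold with probability tending to one over $M$, with positive constants $c,C,\delta$ depending only on $B$ and $\kappa$.

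**Theorem 4.** *For every $B>0$ there are numbers $0<\kappa_-(B)\le\kappa_+(B)<1$ with the following properties.*

*(a) If $\kappa>\kappa_+(B)$, then $\theta_1$ is $(\delta,e^{-cn})$-unidentified on $\Theta_B$, and $R_B(M)\ge c$. For $B\ge2$ we have $\kappa_+(B)\le C_0\log^2B/B$, where $C_0$ is universal.*

*(b) If $\kappa<\kappa_-(B)$, then $c/n\le R_B(M)\le C/n$.*

In particular, $R_B(M)\to0$ in probability for every $B$ if and only if $\kappa=0$. In that case the rate is $1/n$.

The failure in part (a) is not caused by a loss of Fisher information.

**Proposition 5.** *For every $B>0$ and $\kappa<1$, we have $\mathcal I(\theta)\succeq cnI$ for all $\theta\in\Theta_B$. Consequently, under every log-concave prior on $\Theta_B$, the Bayes risk for $\theta_1$ is at most $1/(cn)$.*

The failure also appears near every design of bounded normalized operator norm.

**Corollary 6.** *Fix $\kappa\in(0,1)$ and $\sigma,L>0$. Let $d/n\to\kappa$ and $M=M_0+\sigma G$, where $M_0$ is deterministic, $\|M_0\|\le L\sqrt n$, and $G$ is standard Gaussian. There are $B,c>0$, depending only on $\kappa,\sigma,L$, such that $R_B(M)\ge c$ with probability tending to one.*

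### 2.2 Additional remarks

For large $B$, the existence threshold of the maximum likelihood estimator is $\kappa\asymp1/B$ [6, 17]. Theorem 4(a) therefore gives inconsistency of all estimators within a squared logarithm of that threshold.

We do not determine the risk between $\kappa_-(B)$ and $\kappa_+(B)$. Also, $\Theta_B$ bounds the logits in mean square, and we prove no inconsistency result under a constant bound on every logit.

## 3 Proofs of the Lower Bounds

A Gaussian factor in the prior turns the response into a translation of a latent variable. Responses are integer vectors, so a periodic measure does not notice this translation. The prior must be truncated, and the truncation is harmless if it passes through a region of negligible weight.

To make this precise, fix:

- vectors $x_0\in\mathbb R^n$, $\eta_0\in\operatorname{range}N$ and $\bar v\in v+\operatorname{range}N$;
- a positive semidefinite matrix $A$ with range contained in $\operatorname{range}N$;
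- a measure $\mu$ on $\mathbb R^n$ invariant under $\mathbb Z^n$, and a Borel set $Z\subset\mathbb R^n$.

Put $q(u)=u^\top Au/2$ and
$$a(x)=e^{\langle\eta_0,x-x_0\rangle+q(x-x_0)},\qquad f_t(u)=e^{-q(u)-t\langle\bar v,u\rangle},\qquad F_t(E)=\int_Ef_t\,d\mu .$$
For $\mathcal X\subset\{0,1\}^n$, write $a(\mathcal X)=\sum_{x\in\mathcal X}a(x)$.

**Lemma 7.** *Let $\mathcal X\ne\emptyset$. Suppose that $E_0\subset Z-x\subset E_1$ for all $x\in\mathcal X$, that $0<F_t(E_0)<\infty$, and that*
$$F_t(E_1\setminus E_0)\le\epsilon F_t(E_0),\qquad \sum_{x\notin\mathcal X}a(x)F_t(Z-x)\le\epsilon\,a(\mathcal X)F_t(E_0).\tag{2}$$
*Let $Q\propto a\mathbf 1_{\mathcal X}$, which does not depend on $t$. Then there is a prior on $\{\theta_1=t\}$, with logits of the form*
$$M\theta=\eta(z):=t\bar v+\eta_0+A(z-x_0),\qquad z\in Z,$$
*under which the law of $X$ is within $2\epsilon$ of $Q$ in total variation.*

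*Proof.* Each $\eta(z)$ lies in $tv+\operatorname{range}N$, so it comes from a parameter with $\theta_1=t$. Give $z$ the $\mu$-density proportional to
$$\mathbf 1_Z(z)\,f_t(z-x_0)\exp\Big(\sum_i\Phi(\eta_i(z))-\langle\eta(z),x_0\rangle\Big).$$
Multiplying by the likelihood and completing the square, the joint density of $(z,x)$ is proportional to
$$\mathbf 1_Z(z)f_t(z-x_0)\,e^{\langle\eta(z),x-x_0\rangle}=\mathbf 1_Z(z)\,a(x)f_t(z-x).\tag{3}$$
Since $x\in\mathbb Z^n$, its integral over $z$ is $a(x)F_t(Z-x)$. After division by $F_t(E_0)$, this equals $a(x)\mathbf 1_{\mathcal X}(x)$ plus a nonnegative remainder. By (2), the remainder has total mass at most $2\epsilon\,a(\mathcal X)$. This proves both that the prior is normalizable and the total variation bound. ∎

### 3.1 Proof of Theorem 2

We may assume $B\le1$. Let $P_W$ be the orthogonal projection onto $W$. Put $k=\dim W$, $\lambda=B^2/64$ and $r=\sqrt n/(18K)$. For small $c$ we have $k\le r^2$. Choose
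$$x_0=\tfrac12\mathbf 1,\qquad \eta_0=0,\qquad \bar v=P_Wv,\qquad A=\lambda(I-P_W).$$
Let $\mu$ be the convolution of counting measure on $\mathbb Z^n$ with $\mathcal N(0,P_W/\lambda)$. Finally, set
$$\mathcal X=\{x:\|P_W(x-x_0)\|\le r\},\qquad Z=\{z:\|P_W(z-x_0)\|\le2r\},$$
$$E_0=\{u:\|P_Wu\|\le r\},\qquad E_1=\{u:\|P_Wu\|\le3r\}.$$
The inclusions in Lemma 7 follow from the triangle inequality.

**A product formula.** Write $u=j+g$ with $j\in\mathbb Z^n$ and $g\in W$, and let $h=P_Wu$. Then $q(u)+\lambda\|g\|^2/2=\lambda\|j-h\|^2/2$. Summing over $j$ gives, for $U\subset W$ and up to a constant factor,
$$F_t(\{u:P_Wu\in U\})=\int_Ue^{-t\langle v,h\rangle}\prod_i\frac{\vartheta_\lambda(h_i)}{\vartheta_\lambda(0)}\,dh,\qquad \vartheta_\lambda(s)=\sum_{j\in\mathbb Z}e^{-\lambda(j-s)^2/2}.$$
By Poisson summation, $\vartheta_\lambda(s)=\sqrt{2\pi/\lambda}\sum_{m\in\mathbb Z}e^{-2\pi^2m^2/\lambda}\cos(2\pi ms)$. This gives the upper bound in
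$$e^{-\lambda s^2/2}\le\frac{\vartheta_\lambda(s)}{\vartheta_\lambda(0)}\le e^{-c_\lambda\operatorname{dist}(s,\mathbb Z)^2},\qquad c_\lambda>0.\tag{4}$$
The lower bound follows by pairing $j$ with $-j$.

**The shell.** Let $h\in W\setminus\{0\}$. By the Paley–Zygmund inequality, at least $n/(4K^2)$ coordinates satisfy $|h_i|\ge\|h\|/(2K\sqrt n)$. By Markov's inequality, at most $n/(9K^2)$ satisfy $|h_i|>3K\|h\|/\sqrt n$. If $\|h\|\le3r$, the last level is at most $1/2$, and hence
$$\sum_i\operatorname{dist}(h_i,\mathbb Z)^2\ge\|h\|^2/(32K^4).\tag{5}$$

Let $V$ be the volume of the ball of radius $\sqrt k$ in $W$. By (4) and the symmetry of this ball, $F_t(E_0)\ge Ve^{-k/2}$. The projections of $E_1$ and of every $Z-x$ lie in the ball of radius $\sqrt n$ in $W$. That ball has volume $V(n/k)^{k/2}$, and $|t\langle v,h\rangle|\le\delta Kn$ on it. With $D=(en/k)^{k/2}e^{\delta Kn}$, (4) and (5) therefore give
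$$F_t(E_1\setminus E_0)\le De^{-c_1n}F_t(E_0),\qquad F_t(Z-x)\le D\,F_t(E_0),\tag{6}$$
where $c_1>0$ depends only on $B$ and $K$.

**Atypical responses.** Since $\|x-x_0\|^2=n/4$, the weight $a(x)$ is a decreasing function of $\|P_W(x-x_0)\|$. Thus $a(\mathcal X^c)/a(\mathcal X)\le|\mathcal X^c|/|\mathcal X|$. For uniform $x$ and a standard Gaussian $\xi$ in $W$, Hoeffding's lemma gives
$$\mathbb E\,e^{\|P_W(x-x_0)\|^2}=\mathbb E\,e^{\sqrt2\langle\xi,x-x_0\rangle}\le\mathbb E\,e^{\|\xi\|^2/4}=2^{k/2}.\tag{7}$$
Hence $a(\mathcal X^c)/a(\mathcal X)\le2e^{-r^2/2}$ for large $n$. We can make $n^{-1}\log D$ arbitrarily small by decreasing $c$ and $\delta$. By (6), condition (2) then holds with $\epsilon=e^{-c_2n}$, where $c_2>0$ depends only on $B$ and $K$.

**The support.** Under (3), write $z-x=j+g$ and $h=P_W(z-x)$ as above. Given $x$ and $h$, the coordinates of $j$ are independent, and
$$\mathbb E\,e^{\lambda(j_i-h_i)^2/4}=\vartheta_{\lambda/2}(h_i)/\vartheta_\lambda(h_i)\le2$$
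by the Poisson formula. So $\lambda\|j-h\|^2\le8n$ except with probability $e^{-n}$. Since $A(z-x)=A(j-h)$, on this event
$$\|\eta(z)\|\le\big(\delta K+\lambda/2+\sqrt{8\lambda}\big)\sqrt n\le B\sqrt n,$$
provided $\delta K\le B/2$. Conditioning the prior on $\Theta_B$ therefore changes the law of $X$ by at most $e^{-n}$ in total variation. Decreasing $c$ completes the proof. ∎

### 3.2 Proof of Theorem 3

With $p=k/n$, we have $\sum_{u\in\mathbb Z^n}p^{\|u\|^2}\le(1+4p)^n\le e^{4k}$. Consequently,
$$\#\{u\in\mathbb Z^n:\|u\|^2\le s\}\le e^{4s\ell}\qquad\text{for }s\ge k.\tag{8}$$

Put $\gamma=B/(2K)$, $\lambda=\gamma k/(K^2dn)$ and $\Lambda=\gamma k^2/n$. The hypotheses give
$$\Lambda\ge200K^3k\ell,\qquad \delta\sqrt{dk}=\Lambda/(36K^4).$$
Let $\mu$ be counting measure on $\mathbb Z^n$, and choose
$$x_{0,i}=\mathbf 1\{g_i>0\},\qquad \eta_0=\gamma g,\qquad \bar v=v,\qquad A=\lambda NN^\top.$$
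Let $\mathcal X$ be the set of responses within distance $\sqrt k$ of $x_0$, and $Z$ the set of integer points within $2\sqrt k$ of $x_0$. Let $E_0$ and $E_1$ be the sets of integer points within $\sqrt k$ and $3\sqrt k$ of the origin. The required inclusions hold. Also $F_t(E_0)\ge f_t(0)=1$ and $a(\mathcal X)\ge a(x_0)=1$.

If $s\ge k$ is an integer and $u\in\mathbb Z^n$ has $\|u\|^2\le9s$, then (A2) gives
$$|t\langle v,u\rangle|\le9\delta s\sqrt{Kd/k}\le\frac{\Lambda s}{4K^3k}.\tag{9}$$

**The shell.** By (A1), $q(u)\ge\Lambda/(2K^3)$ on $E_1\setminus E_0$. By (8) and (9),
$$F_t(E_1\setminus E_0)\le\exp\big(36k\ell-\Lambda/(4K^3)\big)\le e^{-10k\ell}.$$

**Atypical responses.** Let $x$ differ from $x_0$ on a set $S$ of size $s>k$. By (A3) and (A2),
$$\log a(x)\le-\gamma\sum_{i\in S}|g_i|+\frac{\lambda Kds^2}{2k}\le-\frac{\gamma s^2}{2Kn}\le-\frac{\Lambda s}{2Kk}.$$
There are at most $e^{4s\ell}$ such $x$, and every $u\in Z-x$ has $\|u\|^2\le9s$. Using (8) and (9) again,
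$$\sum_{x\notin\mathcal X}a(x)F_t(Z-x)\le\sum_{s>k}\exp\Big(40s\ell-\frac{\Lambda s}{4Kk}\Big)\le e^{-10k\ell}.$$
Thus (2) holds with $\epsilon=e^{-10k\ell}$.

**The support.** For $z\in Z$, (A2) gives $\|N^\top(z-x_0)\|\le4\sqrt{Kdk}$. Moreover, $\delta+4\lambda\sqrt{Kdk}\le5\gamma k/n\le\gamma$. Hence $\|\eta(z)\|\le2\gamma\|M\|\le B\sqrt n$, and Lemma 7 completes the proof. ∎

## 4 Appendix

### 4.1 Proofs of Theorem 4(a) and Corollary 6

For Gaussian $M$, the space $W$ is uniformly distributed and has dimension $n-d+1$. By Kashin's theorem [18], a uniformly random subspace of dimension at most $n/2$ satisfies $\|h\|_1\ge\sqrt n\|h\|/K$ for all its elements, with universal $K$ and probability tending to one. So Theorem 2 applies whenever $1-\kappa$ is small enough in terms of $B$.

Now fix $\kappa>0$, and let $k$ be the largest integer in $[1,n]$ with $k\ell\le d/2400$. Then $k\asymp d/\log(e/\kappa)$ and $n\ell/k\asymp\kappa^{-1}\log^2(e/\kappa)$, with universal constants. We verify the hypotheses of Theorem 3 with $K=16$. The bound $\|M\|\le3\sqrt n$ is standard [19].

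For (A1), use $\mathbb P(\chi^2_{d-1}\le d/4)\le e^{-d/32}$ and a union bound over at most $e^{36k\ell}$ vectors.

For (A2), use $\mathbb P(\chi^2_d\ge2d+3y)\le e^{-y}$ with $y=6s\ell$. By (8), except with probability $\sum_{s\ge k}e^{-2s\ell}$, all the relevant vectors satisfy
$$\|M^\top u\|^2\le s(2d+18s\ell)\le3ds^2/k.$$

For (A3), the number of indices with $|g_i|\le s/(8n)$ has mean at most $s/8$. By Chernoff's bound, it exceeds $s/2$ with probability at most $(e/4)^{s/2}$. Otherwise, every set of size $s$ has $\sum_{i\in S}|g_i|\ge s^2/(16n)$. Now sum the probabilities over $s\ge k$.

Thus Theorem 3 applies when $B\ge C\kappa^{-1}\log^2(e/\kappa)$, with $C$ universal. Together with Theorem 2 and (1), this proves Theorem 4(a).

For Corollary 6, take the same $k$ and let $K$ depend on $\kappa,\sigma,L$. Condition (A1) follows as before, since a shift cannot increase the Gaussian probability of a centered ball (Anderson's inequality). Condition (A2) follows from $\|M\|\le(L+3\sigma)\sqrt n$. The proof of (A3) uses only independent entries with bounded densities. ∎

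### 4.2 Proof of Proposition 5

An $m\times d$ standard Gaussian matrix with $m\ge d$ has least singular value at least $\sqrt m-\sqrt d-y$, except with probability $e^{-y^2/2}$ [19]. Choose $\rho>0$ small in terms of $\kappa$. By a union bound, every submatrix obtained by deleting at most $\rho n$ rows has least singular value at least $(1-\sqrt\kappa)\sqrt n/2$.

For $\theta\in\Theta_B$, at most $\rho n$ logits exceed $B/\sqrt\rho$ in absolute value. Therefore
$$\mathcal I(\theta)\succeq\tfrac14\Phi''(B/\sqrt\rho)(1-\sqrt\kappa)^2nI=:cnI.$$
Under a log-concave prior on $\Theta_B$, every posterior is then $cn$-strongly log-concave on the affine hull of its support. The Brascamp–Lieb variance inequality [20] bounds the posterior variance of $\theta_1$ by $1/(cn)$. ∎

### 4.3 A uniform estimate for weighted projections

From here on, $c$ and $C$ depend only on $B$. We assume $d\le\varepsilon n$, where $\varepsilon=\varepsilon(B)$ is sufficiently small, and we take $n$ large. Put
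$$\rho=2B+1,\qquad \nu=e^{-2\rho-4},\qquad \Omega=\Big\{\omega\in[0,1]^n:\sum_i\omega_i\ge\nu n\Big\}.$$
For $\omega\in\Omega$, let $H_\omega=M^\top\operatorname{diag}(\omega)M$ and $\Pi=MH_\omega^{-1}M^\top$. Primes denote the same quantities for $\omega'$. Because the parameter may depend on $M$, we need estimates that hold for all weights simultaneously.

**Lemma 8.** *With probability tending to one:*

*(i) All singular values of $M$ lie in $[\sqrt n/2,2\sqrt n]$, $\max_i\|m_i\|^2\le5\varepsilon n$, and $H_\omega\succeq cnI$ for all $\omega\in\Omega$.*

*(ii) For all $\omega,\omega'\in\Omega$ and $b\in[-1,1]^n$, there are $\alpha=\alpha(\omega)$ and $\alpha'=\alpha(\omega')$ in $[0,1]$, and a number $\gamma$, such that*
$$\sum_{i\ne j}\Pi_{ij}^4+\sum_i\Big(\Pi_{ii}-\frac{\alpha}{1+\alpha\omega_i}\Big)^2+\sum_i\Big((1+\alpha\omega_i)(1+\alpha'\omega'_i)\sum_{j\ne i}\Pi_{ij}b_j\Pi'_{ij}-\gamma\Big)^2\le C.\tag{10}$$

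*Proof.* The first two claims in (i) are standard Gaussian tail bounds. For the third, consider the slabs $\{m:|\langle m,y\rangle|\le\nu/8\}$ with $\|y\|=1$. Each has Gaussian measure at most $\nu/8$, and they form a class of VC dimension $O(d)$. By uniform convergence, each contains at most $\nu n/4$ rows. Since at least $\nu n/2$ weights are at least $\nu/2$, we get $H_\omega\succeq(\nu^4n/512)I$.

Condition on the event $\mathcal G$ in (i). A real $L$-Lipschitz function on $\mathcal G$ extends to all matrices with the same constant. By Gaussian concentration, it is conditionally $CL$-sub-Gaussian about its mean. For $\xi=(\omega,\omega',b)$, define
$$Y_\xi=\Pi\operatorname{diag}(b)\Pi',\qquad \|Y\|_*=\Big(\sum_{i,j}Y_{ij}^4\Big)^{1/4}+\Big(\sum_iY_{ii}^2\Big)^{1/2}\le2\|Y\|_F .$$

*Fluctuations.* For $M,\tilde M\in\mathcal G$, the resolvent identity writes $Y_\xi(M)-Y_\xi(\tilde M)$ as a sum of boundedly many products. Each contains one factor $(M-\tilde M)/\sqrt n$ or its transpose. The other factors, after normalization, are bounded in operator norm and Lipschitz in $\xi$ for the supremum norm.

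So if $\|\xi-\tilde\xi\|_\infty\le h$, the map $M\mapsto Y_\xi-Y_{\tilde\xi}$ is $Ch/\sqrt n$-Lipschitz in Frobenius norm. Concentration of each entry shows that its centered version has expected $\|\cdot\|_*$-norm at most $Ch$. Concentration of the norm bounds that norm by $Ch(1+y/\sqrt n)$, except with probability $2e^{-cy^2}$. The same holds for a single $Y_\xi$, with $h=1$.

The index set has $2^{-j}$-nets of size $e^{Cn(j+1)}$. Chaining along these nets, with $y^2$ a large multiple of $n(j+1)$, gives
$$\sup_\xi\|Y_\xi-\mathbb EY_\xi\|_*\le C\tag{11}$$
with probability tending to one.

*Means.* The event $\mathcal G$ is invariant under sign changes of rows, so $\mathbb EY_\xi$ is diagonal. Let a superscript $(i)$ indicate deletion of row $i$. On $\mathcal G$ we have $H^{(i)}_\omega\succeq(cn/2)I$. Put
$$\alpha_i=m_i^\top(H_\omega^{(i)})^{-1}m_i,\qquad \gamma_i=m_i^\top(H_\omega^{(i)})^{-1}H_b^{(i)}(H_{\omega'}^{(i)})^{-1}m_i .$$
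The Sherman–Morrison formula gives
$$(Y_\xi)_{ii}=\frac{\gamma_i+b_i\alpha_i\alpha_i'}{(1+\omega_i\alpha_i)(1+\omega_i'\alpha_i')}.$$

Before conditioning, the matrices in these quadratic forms are independent of $m_i$. They have norm $O(1/n)$ on an event that contains $\mathcal G$ and depends only on the other rows. Each form therefore differs from the trace of its matrix by $O(n^{-1/2})$ in conditional $L^2$. Restoring row $i$ changes the traces by $O(1/n)$, and the full traces are $C/n$-Lipschitz on $\mathcal G$.

With $\alpha=\mathbb E\operatorname{tr}H_\omega^{-1}\le C\varepsilon$ and $\gamma=\mathbb E\operatorname{tr}(H_\omega^{-1}H_bH_{\omega'}^{-1})$, it follows that
$$\mathbb E(Y_\xi)_{ii}=\frac{\gamma+b_i\alpha\alpha'}{(1+\omega_i\alpha)(1+\omega_i'\alpha')}+O(n^{-1/2}).$$
When $b=\omega=\omega'$, we have $Y_\xi=\Pi$ and $\gamma=\alpha$, so (11) bounds the first two sums in (10). Subtracting $b_i\Pi_{ii}\Pi'_{ii}$ from $(Y_\xi)_{ii}$ then bounds the third. ∎

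### 4.4 Proof of Theorem 4(b)

Fix $M$ as in Lemma 8. The lower bound is Le Cam's two-point bound for the parameters $(\pm n^{-1/2},0,\dots,0)$, whose Kullback–Leibler divergence is bounded. For the upper bound, fix $\theta\in\Theta_B$ and put $\eta=M\theta$. Note that $\|\theta\|\le2B$. The design is now deterministic in all expectations.

**Step 1: The estimator.** For $\tau\in[0,1]$, let $p_\tau$ be the inverse of the increasing function
$$p\mapsto\log\frac p{1-p}-\tau\big(p-\tfrac12\big),$$
and let $\Phi_\tau$ be an antiderivative of $p_\tau$. The derivatives of $p_\tau(y)$ in $(\tau,y)$ of each fixed order are bounded. Define
$$\hat\theta_\tau=\operatorname*{argmin}_{\|y\|\le\rho}\sum_i\big(\Phi_\tau(\langle m_i,y\rangle)-X_i\langle m_i,y\rangle\big).$$
Write $\hat\eta=M\hat\theta_\tau$ and $p_i=p_\tau(\hat\eta_i)$, and set
$$r_i=X_i-p_i,\qquad w_i=p_i(1-p_i),\qquad \omega_i=p_\tau'(\hat\eta_i)=\frac{w_i}{1-\tau w_i},\qquad S(\tau)=\sum_iw_i .$$
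Our estimator is the first coordinate of $\hat\theta_{\hat\tau}$, where $\hat\tau S(\hat\tau)=d$.

Since $\Phi''(y)\ge e^{-|y|}/4$, Jensen's inequality shows that the weights $w$ and $\omega$ belong to $\Omega$, at every point of the ball. The objective is therefore $cn$-strongly convex. Write $\partial_jF=F|_{X_j=1}-F|_{X_j=0}$. Strong convexity gives
$$\|\hat\theta_\tau-\theta\|\le C\tau+\frac Cn\|M^\top(X-\mathbb EX)\|,\qquad \|\hat\theta_\tau-\hat\theta_{\tau'}\|\le C|\tau-\tau'|,\qquad \|\partial_j\hat\eta\|\le C\sqrt\varepsilon .\tag{12}$$

In particular, $S$ is $Cn$-Lipschitz and $S\ge\nu n$. Every root of $\tau S(\tau)=d$ lies in $[0,\varepsilon/\nu]$, where $\tau S(\tau)$ increases with slope at least $\nu n/2$. Thus $\hat\tau$ exists and is unique. From now on, let $\tau$ be the deterministic root of $\tau\,\mathbb ES(\tau)=d$, and write $S=S(\tau)$. Then
$$\|\hat\theta_{\hat\tau}-\hat\theta_\tau\|\le C|S-\mathbb ES|/n.\tag{13}$$

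The argument in (7) gives $\|M^\top(X-\mathbb EX)\|\le C\sqrt\varepsilon\,n$, except with probability $e^{-\varepsilon n}$. On this event, (12) shows that the minimizer is interior, so $M^\top r=0$, both at $X$ and at each of its $n$ neighbors. We state pointwise identities on this event. All quantities below are polynomially bounded in $n$, so its complement contributes negligibly to expectations.

**Step 2: The variance.** Subtract the equations $M^\top r=0$ at $X_j=1$ and $X_j=0$. This gives
$$H_\omega^{(j)}\partial_j\hat\theta_\tau=m_j\,\partial_jr_j+\sum_{i\ne j}m_i\,O\big((\partial_j\hat\eta_i)^2\big).$$
Put $y_j=(\sum_{i\ne j}(\partial_j\hat\eta_i)^4)^{1/4}$ and $c_j=\partial_jr_j/(1-\omega_j\Pi_{jj})$, so that $|c_j|\le4$. By Sherman–Morrison,
$$\partial_j\hat\eta_i=\Pi_{ij}c_j+R_{ij},\qquad \sum_iR_{ij}^2\le Cy_j^4.\tag{14}$$
Hence $y_j\le4(\sum_{i\ne j}\Pi_{ij}^4)^{1/4}+Cy_j^2$. Since $y_j\le C\sqrt\varepsilon$, the last term can be absorbed. By (10), we obtain $\sum_jy_j^4\le C$ and $\|R\|_F\le C$. In particular, the matrix $(\partial_j\hat\eta_i)$ has bounded operator norm. The Efron–Stein inequality yields
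$$\operatorname{Cov}(\hat\theta_\tau)\preceq(C/n)I.\tag{15}$$

Let $q$ be an independent uniform variable on $[0,1]$. Form $X'$ by independently keeping each $X_j$ with probability $q$ and resampling it otherwise. Primes on data-dependent quantities now denote evaluation at $X'$. For functions $\phi_i$ bounded together with their first two derivatives in the continuous arguments,
$$\operatorname{Var}\Big(\sum_i\phi_i(X_i,\hat\eta_i,X_i',\hat\eta_i')\,\Big|\,q\Big)\le Cn.\tag{16}$$
Indeed, resampling the pair $(X_j,X_j')$ changes the sum by terms linear in $\partial_j\hat\eta$ and $\partial_j\hat\eta'$, plus $O(1)$ by (12). The operator norm bound shows that the squares of the linear terms sum to $O(n)$, and Efron–Stein applies.

In particular, $\operatorname{Var}S\le Cn$. By (13) and (15), it remains to prove $\|\mathbb E\hat\theta_\tau-\theta\|\le C/\sqrt n$.

**Step 3: A Gaussian approximation.** Put $u_i=\hat\eta_i-\tau r_i$ and $J_{ij}=\partial_ju_i$. The definition of $p_\tau$ gives
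$$r_i=\psi(X_i,u_i),\qquad \psi(x,u):=x-\Phi'\big(u+\tau(x-\tfrac12)\big),\qquad \partial_u\psi(X_i,u_i)=-w_i .$$
We show that $u_i$ behaves like a Gaussian variable independent of $X_i$.

We have $\sum_i\omega_i\Pi_{ii}=d$ and $\sum_i\tau\omega_i/(1+\tau\omega_i)=d+\tau(S-\mathbb ES)$. The function $y\mapsto\sum_iy\omega_i/(1+y\omega_i)$ has slope at least $\nu n/4$ on $[0,1]$. By (10), it follows that $\mathbb E(\alpha-\tau)^2\le C/n$. Hence (10) holds in expectation with $\tau$ in place of $\alpha$ and $\alpha'$.

By (14), $J_{jj}=c_j((1+\tau\omega_j)\Pi_{jj}-\tau)+R_{jj}$. For $i\ne j$, we have $J_{ij}=(1+\tau\omega_i)\partial_j\hat\eta_i+O((\partial_j\hat\eta_i)^2)$. So the rows of $J$ have bounded norm, and
$$\mathbb E\Big[\sum_iJ_{ii}^2+\sum_{i\ne j}J_{ij}^4+\sum_{i\ne j}\big(J_{ij}-(1+\tau\omega_i)\Pi_{ij}c_j\big)^2\Big]\le C.\tag{17}$$

Let $V_j=\operatorname{Var}X_j$, and define
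$$\Gamma_i=\sum_{j\ne i}V_jJ_{ij}J'_{ij},\qquad \chi_i=|J_{ii}|+|J_{ii}'|+\sum_{j\ne i}\big(|J_{ij}|^3+|J'_{ij}|^3\big).$$
Cauchy–Schwarz and (17) give $\mathbb E\sum_i\chi_i^2\le C$. Combining (17) with (10) for $b_j=V_jc_jc_j'/4$ gives a random number $\bar\Gamma$ with $\mathbb E\sum_i(\Gamma_i-\bar\Gamma)^2\le C$.

To identify $\bar\Gamma$, put $\Delta_j=\psi(1,u_j)-\psi(0,u_j)\in(0,1]$. Then
$$\partial_jr_i=-w_iJ_{ij}+O(J_{ij}^2)\quad(i\ne j),\qquad \partial_jr_j=\Delta_j+O(|J_{jj}|).$$
The vector $\partial_ju+\tau\partial_jr$ lies in the range of $M$, and $\partial_jr'$ is orthogonal to that range. Multiplying their inner product by $V_j$ and summing over $j$ gives
$$\sum_i(1-\tau w_i)w_i'\,\Gamma_i=\tau\sum_jV_j\Delta_j\Delta_j'+O\Big(\sum_i\chi_i\Big).$$
Thus $\bar\Gamma$ is within $C/\sqrt n$, in $L^2$, of the ratio
$$\frac{\tau\sum_jV_j\Delta_j\Delta_j'}{\sum_i(1-\tau w_i)w_i'}\in[0,C\varepsilon].$$
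The denominator is at least $3\nu n/4$. By (16), the ratio has conditional variance at most $C/n$ given $q$. Let $s_q$ be its conditional mean and $s=\mathbb Es_q$. Then $\mathbb E\sum_i(\Gamma_i-s_q)^2\le C$.

Expansion in the orthogonal product basis gives the identity
$$\operatorname{Cov}(F,G)=\mathbb E\sum_jV_j\,\partial_jF(X')\,\partial_jG(X).$$
Apply it with $F=u_i$ and $G=f(X_i,u_i)$, where $f,\partial_uf,\partial_u^2f$ are bounded. Since $X$ is independent of $q$,
$$\mathbb E\big[(u_i-\mathbb Eu_i)f(X_i,u_i)\big]=s\,\mathbb E\,\partial_uf(X_i,u_i)+O(\delta_i),\qquad \sum_i\delta_i^2\le C,\tag{18}$$
where $\delta_i=\mathbb E[\chi_i+|\Gamma_i-s_q|]$.

Let $\xi$ be an independent standard Gaussian variable. For $h(x,u)$ with three bounded derivatives in $u$, take
$$f(x,u)=-\int_0^1\mathbb E\,\partial_uh\big(x,\,\mathbb Eu_i+y(u-\mathbb Eu_i)+\sqrt{s(1-y^2)}\,\xi\big)\,dy .$$
This solves Stein's equation $s\,\partial_uf-(u-\mathbb Eu_i)f=h(x,u)-\mathbb Eh(x,\mathbb Eu_i+\sqrt s\,\xi)$, with bounds that do not depend on $s$. Hence (18) gives
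$$\mathbb Eh(X_i,u_i)=\mathbb Eh(X_i,\mathbb Eu_i+\sqrt s\,\xi)+O(\delta_i).\tag{19}$$

**Step 4: The bias.** Let $U_i=\eta_i+\sqrt\tau\,\xi$. Bayes' rule gives the conditional score identity $\psi(X_i,U_i)=X_i-\mathbb E[X_i\mid U_i+\tau X_i]$ of [14]. Therefore
$$\mathbb E\psi(X_i,U_i)=0,\qquad \mathbb E(\psi^2+\partial_u\psi)(X_i,U_i)=0.\tag{20}$$

Put $\beta=\mathbb Eu-\eta$ and $\zeta=1+\sqrt n\,|s-\tau|$, and note that $\zeta\le C\varepsilon\sqrt n$. Replacing $s$ by $\tau$ in (19) costs $O(|s-\tau|)$. The first identity in (20) then gives
$$\|\mathbb Er+\operatorname{diag}(\bar w)\beta\|\le C\zeta,\qquad \bar w_i=-\int_0^1\mathbb E\,\partial_u\psi(X_i,U_i+y\beta_i)\,dy .$$
Jensen's inequality and the choice of $\nu$ show that $\bar w\in\Omega$. So the vector with entries $\bar\omega_i=\bar w_i/(1-\tau\bar w_i)$ also lies in $\Omega$. Substituting $\beta=M(\mathbb E\hat\theta_\tau-\theta)-\tau\mathbb Er$, we obtain
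$$\big\|\mathbb Er+\operatorname{diag}(\bar\omega)M(\mathbb E\hat\theta_\tau-\theta)\big\|\le C\zeta .$$
Since $M^\top\mathbb Er$ is negligible and $H_{\bar\omega}\succeq cnI$, this implies
$$\sqrt n\,\|\mathbb E\hat\theta_\tau-\theta\|+\|\mathbb Er\|+\|\beta\|\le C\zeta.\tag{21}$$

Finally, $\mathbb E\langle\hat\eta-\eta,r\rangle$ is negligible, and $\hat\eta-\eta=(u-\mathbb Eu)+\beta+\tau r$. We evaluate the three terms:

- By (18), $\mathbb E\langle u-\mathbb Eu,r\rangle=-s\,\mathbb ES+O(\sqrt n)$.
- By (21), $\langle\beta,\mathbb Er\rangle=O(\zeta^2)$.
- By (19), (21) and the second identity in (20), $\mathbb E\|r\|^2=\mathbb ES+O(\sqrt n\,\zeta)$.

It follows that
$$\nu n|s-\tau|\le C(\sqrt n+\zeta^2+\tau\sqrt n\,\zeta)\le C\sqrt n\,(1+\varepsilon\zeta).$$
For small $\varepsilon$ this forces $\zeta\le C$. By (21), the bias is $O(n^{-1/2})$. Together with (13), (15) and (16), the risk is at most $C/n$, uniformly over $\Theta_B$. We may take $\kappa_-(B)=\min\{\varepsilon,\kappa_+(B)\}$. ∎
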